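# On the spatial adaptivity of KANs under grid extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov-Arnold Networks (KANs) are usually made more accurate by grid extension: the shape of the network is fixed and the size $G$ of its uniform spline grids is increased. Wang, Siegel, Liu and Hou showed that KANs inherit the approximation rates of MLPs on Sobolev spaces $W^s(L_q)$, including the case $q<p$ in which optimal $L_p$ approximation requires spatial adaptivity. Their networks, however, have $G=2$ and growing depth.

In this article, we determine how much of this adaptivity grid extension can deliver. Let $\delta=s-d(1/q-1/p)>0$. We prove that a KAN of depth $L$ and any fixed width has worst-case error at least $cG^{-L\delta}$ in dimension $d=1$, and at least $cG^{-(L-1)\delta}$ in dimension $d\ge2$. We construct KANs that match these bounds up to constants as long as the exponent is below the adaptive exponent $s/d$. For $d\ge2$ the match holds at every depth $L\ge d+2$, and to within one layer at smaller depths. The depth needed for adaptivity therefore grows like $1/\delta$, and no fixed width can replace it. In particular, MLPs with one hidden layer can be more parameter-efficient than KANs of a fixed shape by an arbitrarily large power.

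## 1 Introduction

A KAN (Liu et al., 2024) carries a trainable univariate spline on each edge. Its capacity can be raised without adding neurons, by refining the spline grids. This is attractive because an edge evaluates only a bounded number of B-splines, however fine its grid is (see Hoang et al., 2026).

Wang et al. (2025) compared KANs with ReLU$^k$ multi-layer perceptrons (MLPs). Their Theorem 3.2 rewrites any MLP as a KAN of comparable shape with grid size $2$. Their Corollary 3.4 deduces that very deep KANs attain the MLP rates on $W^s(L_q)$ in the $L_p$ norm whenever $1/q-1/p<s/d$. From the cost of the reverse conversion, they suggest that KANs with large grids may be the more efficient model for some functions.

Neither the rewriting nor the Sobolev rate makes use of a large grid. We ask whether they have counterparts in which the shape is fixed and only $G$ grows. The question is delicate when $q<p$. A target may then concentrate on small sets at unknown places, and an optimal method must refine near those sets. Every grid in the architecture of Wang et al. is uniform, so any such refinement has to come from composition.

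We show that composition provides it at a precise price: each layer supplies one factor of $G$ in local resolution. In dimension $d\ge2$, one layer is also spent on combining the coordinates.

**Our contribution.**

- We prove a lower bound for every fixed width and depth. It allows unbounded weights, a different uniform grid on each edge, and the SiLU term.
- We give matching constructions. Together with the lower bound, they determine the order of the error under grid extension and the depth at which KANs become fully adaptive.
- We derive two separations in favor of MLPs. One shows that no grid size lets a KAN of fixed shape approximate all shallow MLPs of a certain fixed width.

## 2 Prior Work

Liu et al. (2024) proved the rate $G^{-k-1}$ for a fixed shape and targets that are compositions of smooth KAN layers. For general smoothness classes, Wang et al. (2025) let the depth grow, and Kratsios et al. (2025) let the width grow. Schoots et al. (2025) give further conversions between KANs and ReLU networks. The closest lower bound that we know is due to Ni et al. (2026). It treats $p=q=\infty$ through the VC-dimension and allows arbitrary knots. Such capacity arguments do not detect the obstruction studied here, since our hard functions consist of a bounded number of bumps.

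Adaptive approximation at the rate $n^{-s/d}$ goes back to Birman and Solomyak (1967); see DeVore (1998). MLPs are known to be adaptive in this sense (Suzuki, 2019; Daubechies et al., 2022; Siegel, 2023). Those constructions use a growing number of neurons.

Our proofs borrow several ideas. Subdividing according to local energy is due to Birman and Solomyak, and nested uniform buckets are a classical search structure (Ehrlich, 1981). We use the B-spline expansions of DeVore and Popov (1988), tabulation hashing (Carter and Wegman, 1979), hash tables with stored keys (Fredman et al., 1984), and multiplication by finite differences (as in Lin et al., 2017). The lower bound uses the parametrization theorem of Pila and Wilkie (2006). It also uses the old observation that superpositions with smooth inner functions satisfy differential equations (see Vitushkin and Henkin, 1967; Buck, 1979).

## 3 Approximation under Grid Extension

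### 3.1 Review of the KAN architecture

**Networks.** Fix a degree $k\ge1$, and let $N$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. An edge of grid size $G$ is a function

$$\phi(t)=w_b\frac{t}{1+e^{-t}}+\sum_{i=0}^{G+k-1}c_i\,N\!\left(\frac{t-a}{\Delta}-i\right).\tag{1}$$

Its knots are $a+i\Delta$ for $0\le i\le G+2k$. The parameters $w_b,c_i,a$ and $\Delta>0$ are unrestricted and may differ between edges. As in the proof of Theorem 3.3 of Wang et al., the spline part is defined on all of $\mathbb R$ and vanishes beyond its knots.

A KAN layer maps $(x_i)_i$ to $(\sum_i\phi_{ij}(x_i))_j$. We write $\mathcal K(W,L,G)$ for the functions $\mathbb R^d\to\mathbb R$ given by $L$ such layers with hidden widths at most $W$. For fixed $W$ and $L$, the number of parameters is of order $G$.

**Function classes.** Let $\Omega=[0,1]^d$, $1\le q<p\le\infty$ and $s>0$. For non-integer $s$ we use the Slobodeckij norm. Throughout,

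$$\beta=\frac1q-\frac1p,\qquad \delta=s-d\beta>0 .$$

Thus $\delta$ measures the slack in the Sobolev embedding. We study

$$E(W,L,G)=\sup_{\|f\|_{W^s(L_q(\Omega))}\le1}\ \inf_{g\in\mathcal K(W,L,G)}\|f-g\|_{L_p(\Omega)} .$$

Constants $c,C>0$ may depend on all fixed parameters, but never on $G$ or $f$.

### 3.2 A lower bound

**Theorem 3.1.** *For every $W$ and $L$ there is $c>0$ such that, for all $G\ge1$,*

$$E(W,L,G)\ge\begin{cases}c\,G^{-L\delta},&d=1,\\ c\,G^{-(L-1)\delta},&d\ge2.\end{cases}$$

An edge can magnify one location arbitrarily by choosing $\Delta$ small. It cannot magnify many separated locations by more than $O(G)$, because its input would run past its knots. The proof places bumps on a finite Cantor-type set with ratio about $1/G$, and follows a branch on which one layer after another has no knots. All proofs are in Appendix A.

### 3.3 Matching upper bounds

The networks in the next two theorems have $w_b=0$ on every edge.

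**Theorem 3.2.** *Let $d=1$ and $s\le k+1$. For every $L$ there are $W$ and $C$ such that, for all $G\ge1$,*

$$E(W,L,G)\le C\,G^{-\min\{s,\,L\delta\}} .$$

**Theorem 3.3.** *Let $d\ge2$, $s\le k+1$ and $0<\alpha<s/d$. Assume one of the following:*

*(a) $\alpha\le(L-2)\delta$;*

*(b) $\alpha\le(L-1)\delta$, and either $L\ge d+2$ or $(d+1)\delta\le\beta$.*

*Then there are $W$ and $C$ such that $E(W,L,G)\le C\,G^{-\alpha}$ for all $G\ge1$.*

Call a depth $L$ *adaptive* if for every $\alpha<s/d$ some fixed width gives $E(W,L,G)=O(G^{-\alpha})$. The three theorems give the following at once.

**Corollary 3.4.** *Let $s\le k+1$.*

1. *If $d=1$ and $L\delta\le s$, then $E(W,L,G)\asymp G^{-L\delta}$ for every sufficiently large $W$. In dimension one the least adaptive depth is $\lceil s/\delta\rceil$.*
2. *If $d\ge2$, $L\ge d+2$ and $(L-1)\delta<s/d$, then $E(W,L,G)\asymp G^{-(L-1)\delta}$ for every sufficiently large $W$. The condition $L\ge d+2$ can be dropped when $(d+1)\delta\le\beta$.*
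3. *If $d\ge2$ and $\delta<s/d^2$, the least adaptive depth is $1+\lceil s/(d\delta)\rceil$. For larger $\delta$ it is this number or the next.*

For example, on $H^1([0,1]^2)$ with error measured in $L_p$, $8<p<\infty$, the least adaptive depth is $1+\lceil p/4\rceil$.

**Remark 3.5.** The benchmark $s/d$ cannot be exceeded when $w_b=0$. Such a KAN is a piecewise polynomial network of fixed depth with $O(G)$ weights, so its VC-dimension is $O(G\log G)$ (Bartlett et al., 2019). A translation invariant class of VC-dimension $m$ has worst-case $L_p$ error at least $cm^{-s/d}$ on the Sobolev ball (Siegel, 2023). The error is therefore at least $c(G\log G)^{-s/d}$.

## 4 Comparison with MLPs

Let $d=1$ and $s\le k+1$. A ReLU$^k$ MLP with one hidden layer of $n$ neurons is a free-knot spline, and achieves error $O(n^{-s})$ for every $\delta>0$. This classical fact also follows from the proof of Theorem 3.2, whose approximant is a combination of $O(n)$ B-splines. Theorem 3.1 now gives a polynomial separation.

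**Corollary 4.1.** *A KAN of fixed width and depth $L$ needs at least $c\,n^{s/(L\delta)}$ parameters to match the worst-case error of ReLU$^k$ MLPs with one hidden layer of $n$ neurons.*

The exponent is unbounded: take $s=1$, $p=\infty$ and $q\downarrow1$. Without a smoothness constraint on the target, no grid size suffices.

**Theorem 4.2.** *For every $W$ and $L$ there is an $n$ with the following property. For every $G$ there is a ReLU$^k$ MLP $f$ on $[0,1]$, with one hidden layer of at most $n$ neurons and $\|f\|_\infty=1$, such that*

$$\|f-g\|_\infty\ge1\qquad\text{for all }g\in\mathcal K(W,L,G).$$

By Theorem 3.2 of Wang et al., the same $f$ is represented exactly by a KAN of width $n$, bounded depth and grid size $2$. So the growth of the shape in their theorem cannot be replaced by any growth of the grid, even approximately.

## 5 Concluding Remarks

Under grid extension, the approximation exponent of a KAN grows by $\delta$ per layer until it reaches $s/d$. Beyond a fixed threshold, further width affects only the constant in this range. This gives a reason to use either more depth or trainable non-uniform knots for targets with localized singularities. Our lower bound is specific to uniform grids, and our results concern approximation only, not training.

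Some questions remain. When $d\ge2$, $L\le d+1$ and $(d+1)\delta>\beta$, our bounds can differ by one layer. At adaptive depths in dimension $d\ge2$ we obtain every exponent below $s/d$, but not $s/d$ itself. We have also made no attempt to minimize the widths, which are exponential in $L$.

## Appendix A. Proofs

### A.1 The lower bounds

*Definable* means definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). A definable family of maps has finitely many real parameters and is definable jointly in the argument and the parameters.

We use three standard facts (van den Dries, 1998). Derivatives of definable maps are definable. A point can be chosen definably from each member of a definable family of nonempty sets. The members of a definable family of sets have a bounded number of connected components.

We also use the following theorem.

**Uniform parametrization** (Pila and Wilkie, 2006, Section 5). *Given a definable family of $d$-dimensional sets $X\subset(0,1)^m$ and $r\ge1$, there is $M$ such that each $X$ is covered by the images of $M$ maps $(0,1)^d\to X$ of class $C^r$ whose partial derivatives of order at most $r$ are bounded by $1$.*

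A *$b$-cube* is one of the $b^d$ closed cubes of side $1/b$ that tile $\Omega$.

**Lemma A.1.** *Let $\mathcal F$ be a uniformly bounded definable family of maps $(0,1)^d\to\mathbb R^m$, and let $r\ge2$. There is an integer $b$ such that each member of $\mathcal F$ is $C^r$ on some $b$-cube, with all partial derivatives of order at most $r$ bounded there by $b$.*

*Proof.* Normalize the values to lie in $(0,1)^m$ and parametrize the graph of $F\in\mathcal F$. Each chart has the form $(\psi,F\circ\psi)$, and the $M$ maps $\psi$ cover $(0,1)^d$. Hence one of them has $\int|\det D\psi|\ge1/M$.

Since $|\det D\psi|\le d!$, we have $|\det D\psi|\ge1/(2M)$ at some point whose distance from the boundary is at least $c$. The derivatives of $\psi$ up to order $r\ge2$ are bounded. The inverse function theorem therefore gives a cube of side $c'$ on which $\psi$ has a right inverse of $C^r$ norm at most $C$. On that cube $F=(F\circ\psi)\circ\psi^{-1}$ has bounded $C^r$ norm. All constants are uniform in $F$, so any large $b$ works. ∎

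Fix $W$ and $L$, and pad the hidden layers to width $W$. Let $\mathcal H_j$ consist of the maps obtained by applying $x\mapsto x_0+\rho x$ and then $j$ layers of this shape, where every edge is a multiple of SiLU plus a polynomial of degree at most $k$. This is a definable family of smooth maps, and it does not depend on $G$.

A KAN is *$j$-regular* on the cube $x_0+\rho\Omega$ if the output of its first $j$ layers at $x_0+\rho x$ agrees with a member of $\mathcal H_j$ for all $x\in\Omega$.

**Lemma A.2.** *For $0\le j\le L$ there are $M_j$ and $c_j>0$ with the following property. For every $G$ there is a collection $\mathcal J_j$ of at most $M_j$ cubes in $\Omega$, with disjoint interiors and side $c_jG^{-j}$, such that every KAN of this shape with grid size $G$ is $j$-regular on one of them.*

*Proof.* Take $\mathcal J_0=\{\Omega\}$. Suppose that a KAN is $j$-regular on $I\in\mathcal J_j$, and rescale $I$ to $\Omega$. For an edge $e$ of layer $j+1$, with input $h_e$ and grid parameters $a_e,\Delta_e$, put

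$$v_e=\max\left\{-1,\min\left\{2,\frac{h_e-a_e}{(G+2k)\Delta_e}\right\}\right\}.$$

Regard $a_e$ and $(G+2k)\Delta_e$ as free parameters. The tuple $(v_e)_e$ then lies in a bounded definable family independent of $G$. By Lemma A.1, its first derivatives are bounded by $b$ on some $b$-cube.

Let $I'$ be the subcube of side $1/(2db(2k+1)G)$ at the lower corner of that $b$-cube. On $I'$, each $v_e$ varies by less than $1/(G+2k)$. The knots correspond to the values $v_e=i/(G+2k)$, so $h_e(I')$ contains at most one knot. Call it $\tau_e$, choosing $\tau_e$ arbitrarily if there is none.

Rescale $I'$ to $\Omega$ and apply Lemma A.1 to the family of tuples $(\operatorname{sign}(h_e-\tau_e))_e$. On some $b'$-cube these signs are continuous, hence constant. There each $h_e$ is either constant or avoids all knots. The spline part of each edge thus acts as a single polynomial, and the KAN is $(j+1)$-regular on this cube.

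The cube we found is one of $(bb')^d$ subcubes of $I$ that do not depend on the KAN. Let $\mathcal J_{j+1}$ consist of these subcubes for all $I\in\mathcal J_j$. ∎

**Lemma A.3.** *Let $r\ge1$, and let $\mathcal A$ be a definable family of maps $A=(A_\omega)_{|\omega|\le r}$ on $(0,1)^d$ with $\sum_\omega A_\omega^2=1$. There are $F\in C_c^\infty((0,1)^d)$ and $c>0$ such that $\|F-g\|_{L_1(\Omega)}\ge c$ whenever $g$ is smooth and $\sum_\omega A_\omega\partial^\omega g=0$ on $(0,1)^d$ for some $A\in\mathcal A$.*

*Proof.* Take $b$ from Lemma A.1 for the family $\mathcal A$ and order $r+1$. Inside each $b$-cube choose disjoint balls whose centers $z_m$ converge to the center of the cube. Choose multi-indices $\omega_m$ of order at most $r$, each occurring infinitely often.

Let $F$ be a sum of smooth functions supported in these balls, with $F(x)=\varepsilon_m(x-z_m)^{\omega_m}$ near $z_m$. If the numbers $\varepsilon_m>0$ decrease fast enough, then $F\in C_c^\infty((0,1)^d)$.

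Suppose that solutions $g_j$, with coefficients $A^j$, converge to $F$ in $L_1$. By Lemma A.1 and the Arzelà–Ascoli theorem, a subsequence of $A^j$ converges in $C^r$ on one $b$-cube to a limit $A$ with $\sum A_\omega^2=1$. For every test function $\zeta$ in that cube,

$$\int g_j\sum_\omega(-1)^{|\omega|}\partial^\omega(A^j_\omega\zeta)=0 .$$

Passing to the limit gives $\sum_\omega A_\omega\partial^\omega F=0$ inside the cube. At $z_m$ this says that $A_{\omega_m}(z_m)=0$. By continuity every $A_\omega$ vanishes at the center, a contradiction. ∎

**Proof of Theorem 3.1.** Put $R=L$ if $d=1$, and $R=L-1$ otherwise. Let $g$ be a KAN restricted to a cube on which it is $R$-regular, rescaled to $\Omega$. We first find a fixed $F\in C_c^\infty((0,1)^d)$ with $\|F-g\|_{L_1}\ge c$ for all such $g$.

If $d=1$, then $g\in\mathcal H_L$. Choose definably a unit vector $A(x)$ orthogonal to $(g(x),g'(x))$, and apply Lemma A.3.

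If $d\ge2$, then $g=\sum_i\phi_i(h_i)$ with $h\in\mathcal H_{L-1}$ and at most $W'=\max\{W,d\}$ terms. Since $d\ge2$, we can choose $r$ with $\binom{r+d}{d}>W'(r+1)$. We can then choose a unit vector $A(x)$, definably in $x$ and $h$, such that

$$\sum_{|\omega|\le r}A_\omega(x)\,\partial^\omega(h_i^m)(x)=0\qquad\text{for all }i\text{ and }0\le m\le r .$$

If the $\phi_i$ are smooth, replacing each by its Taylor polynomial at $h_i(x)$ shows that $\sum A_\omega\partial^\omega g=0$. So Lemma A.3 applies. Its conclusion extends to continuous $\phi_i$ by uniform approximation.

Now write the cubes of $\mathcal J_R$ as $x_J+\rho\Omega$, with $\rho=c_RG^{-R}$, and set

$$f(x)=\sum_{J\in\mathcal J_R}F\big((x-x_J)/\rho\big).\tag{2}$$

There are boundedly many terms, so $\|f\|_{W^s(L_q)}\le C\rho^{d/q-s}$. Every KAN is $R$-regular on some $J$, and its $L_p$ distance from $f$ on that cube is at least $c\rho^{d/p}$. Dividing gives $E(W,L,G)\ge c\rho^\delta$. ∎

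**Proof of Theorem 4.2.** There is $m$ such that $\{x\in[0,1]:h(x)>0\}$ has at most $m$ components for every $h\in\mathcal H_L$. Let $F$ be a sum of $2m+1$ multiples of B-splines with disjoint supports in $(0,1)$, whose extreme values are $+1,-1,\dots,+1$ in this order. If $\|F-h\|_\infty<1$, then $\{h>0\}$ has at least $m+1$ components. Hence $\|F-h\|_\infty\ge1$ for all $h\in\mathcal H_L$.

Define $f$ by (2) with $R=L$. By Lemma A.2 it has distance at least $1$ from $\mathcal K(W,L,G)$. Each B-spline is a combination of $k+2$ shifted ReLU$^k$ functions, so $n=(k+2)(2m+1)M_L$ suffices. ∎

### A.2 Tools for the upper bounds

Let $n=2^{\ell_0}$ be large. From now on, a *network* is a KAN with $w_b=0$, width $O(1)$ and grid size $O(n)$. The classes $\mathcal K(W,L,G)$ increase with $G$, so it suffices to prove the upper bounds for networks, with $n$ in place of $G$. Bounded values of $G$ are covered by taking $g=0$.

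A *table* is a spline $\sum_{|i|\le Cn}z_iN(t-i)$. A table precomposed with an increasing affine map is an admissible edge. We use

$$\sum_iN(t-i)=1,\qquad\sum_i\Big(i+\frac{k+1}2\Big)N(t-i)=t.\tag{3}$$

In particular, affine functions on bounded ranges are edges, so values can be carried to later layers. Boundedly many networks of the same depth, at least two, are added by placing them side by side.

**B-spline expansions.** For a dyadic cube $Q=2^{-\ell}(\nu+[0,1)^d)$ of level $\ell$, let

$$N_Q(x)=\prod_iN(2^\ell x_i-\nu_i),\qquad Q^+=\operatorname{supp}N_Q=2^{-\ell}(\nu+[0,k+1]^d).$$

If $Q'\subset Q$, then $Q'^+\subset Q^+$. We will use the standard *refinement* property: for $\ell'\ge\ell$, $N_Q$ is a combination, with coefficients in $[0,1]$, of at most $((k+1)2^{\ell'-\ell})^d$ B-splines of level $\ell'$ supported in $Q^+$.

Extend $f$ boundedly to $W^s(L_q(\mathbb R^d))$. The B-splines of level $\ell$ that are nonzero on a cube $Q$ of that level are linearly independent there. So there are functionals $\lambda_Q$ dual to the B-splines of that level, with $|\lambda_Q(f)|\le C|Q|^{-1/q}\|f\|_{L_q(Q)}$.

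The operator $S_\ell f=\sum_Q\lambda_Q(f)N_Q$ projects onto the splines of level $\ell$. Put $S_{-1}=0$ and $c_Q=\lambda_Q(f-S_{\ell-1}f)$. Then $S_\ell f-S_{\ell-1}f=\sum_Qc_QN_Q$.

Let $Q^*=Q+(2k+1)2^{-\ell}[-1,1]^d$ and $\mu(Q)=\|f\|^q_{W^s(L_q(Q^*))}$. The operators $S_\ell$ are local and reproduce polynomials of degree $k$. Since $s\le k+1$, the Bramble–Hilbert lemma (Dupont and Scott, 1980) gives $\|f-S_{\ell-1}f\|_{L_q(Q)}\le C2^{-\ell s}\mu(Q)^{1/q}$. Therefore $f=\sum_Qc_QN_Q$, summed over all levels, and

$$b_Q:=2^{-\ell d/p}|c_Q|\le C2^{-\ell\delta}\mu(Q)^{1/q}.\tag{4}$$

By inclusion and bounded overlap of the cubes $Q^*$, for every dyadic cube $I$ and every $\ell$,

$$\mu(Q)\le\mu(I)\ \text{ if }Q\subset I,\qquad\sum_{Q\subset I,\ Q\text{ of level }\ell}\mu(Q)\le C\mu(I).\tag{5}$$

For any set $\Lambda$ of cubes of one level, bounded overlap also gives

$$\Big\|\sum_{Q\in\Lambda}|c_Q|\mathbf 1_{Q^+}\Big\|_{L_p}\le C\|(b_Q)_{Q\in\Lambda}\|_{\ell_p}\le C\|(b_Q)_{Q\in\Lambda}\|_{\ell_q}.\tag{6}$$

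Only cubes inside $[-k,1)^d$ contribute on $\Omega$. We treat the $(k+1)^d$ unit cubes of that region separately, translate, and normalize by a constant. It thus suffices to approximate

$$f=\sum_{Q\subset[0,1)^d}c_QN_Q\quad\text{on }[0,k+1]^d,$$

assuming (4), (5) and $\mu\le1$.

**Trees.** A *tree of height $R$* is a sequence of partitions $\mathcal T_0=\{[0,1)\},\mathcal T_1,\dots,\mathcal T_R$ with $|\mathcal T_R|\le Cn$. Here $\mathcal T_{j+1}$ is obtained by cutting each $I\in\mathcal T_j$ into $m(I)$ equal children, where $m(I)\ge1$ is a power of two.

Number the children of each interval from left to right. The *color* of $I\in\mathcal T_j$ is the sequence of the $j$ child numbers leading to $I$, reduced modulo $2k+1$. Distinct intervals of the same color have disjoint sets $I^+$, since this holds for their first distinct ancestors.

Let $\mathcal C\subset\mathcal T_j$ be a color class, with $j<R$. A dyadic interval $J$ is *adapted* to $\mathcal C$ if $J^+\subset I^+$ and $|J|=|I|/m(I)$ for some $I\in\mathcal C$. The next lemma moves all adapted B-splines onto one uniform grid.

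**Lemma A.4.** *There is a nondecreasing $h:[0,k+1]\to[-Cn,Cn]$, given by a dilation followed by $j$ tables, that maps each $I^+$, $I\in\mathcal C$, affinely onto an interval of length $(k+1)m(I)$ with integer endpoints. These intervals are at mutual distance at least $k$. Consequently there are distinct integers $y_J$, indexed by the adapted intervals, such that*

$$h(J^+)=[y_J,y_J+k+1],\qquad N_J=N(h-y_J)\ \text{ on }[0,k+1].\tag{7}$$

*Proof.* We first note that (7) follows from the other assertions. The first identity is immediate, as is the second on $J^+$. Off $J^+$, both $N_J$ and $N(h-y_J)$ vanish, because $h$ is monotone.

For $j=0$ take $h(x)=m([0,1))\,x$. For $j\ge1$, let $\tilde h$ be the map for the color class containing the parents of $\mathcal C$. List $\mathcal C$ from left to right as $I_1,I_2,\dots$. These intervals are adapted to the parent class, so $\tilde h$ maps $I_r^+$ affinely onto $[y_r,y_r+k+1]$ for an integer $y_r$.

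We have $y_{r+1}-y_r\ge2k+1$. For siblings this follows from the coloring, and otherwise from the gap of length $k$ between the images of the parents.

Put $a_1=0$ and $a_{r+1}=a_r+2k(m(I_r)+m(I_{r+1}))$. Then $a_r\le Cn$. On the disjoint index sets $|i-y_r|\le k$, define

$$z_i=a_r+m(I_r)\Big(i+\frac{k+1}2-y_r\Big).$$

These values lie within $2km(I_r)$ of $a_r$, so they are nondecreasing in $i$. Extend them to a nondecreasing sequence bounded by $Cn$, over all $i$ whose B-splines meet the range of $\tilde h$.

The resulting table $\psi$ is nondecreasing on that range. By (3), it equals $a_r+m(I_r)(t-y_r)$ on $[y_r,y_r+k+1]$. Thus $h=\psi\circ\tilde h$ has the required properties. ∎

### A.3 Proof of Theorem 3.2

Build a tree of height $L$ as follows. The root has $m=n$. For any other $I$, let $m(I)$ be the least power of two that is at least

$$t(I)=\max\{1,n\mu(I)\}.$$

By (5), $\sum_{I\in\mathcal T_j}\mu(I)\le C$ for $j\le L$. By induction, $|\mathcal T_j|\le Cn$ and $\sum_{I\in\mathcal T_j}t(I)\le Cn$. Decompose

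$$f=\sum_{j<L}\sum_{I\in\mathcal T_j}f_I+\sum_{J\in\mathcal T_L}r_J,\qquad f_I=\sum_{\substack{Q\subset I\\|Q|>|I|/m(I)}}c_QN_Q,\qquad r_J=\sum_{Q\subset J}c_QN_Q .$$

Fix a color class $\mathcal C\subset\mathcal T_j$ with $j<L$. By refinement, $\sum_{I\in\mathcal C}f_I$ is a combination of $O(n)$ B-splines adapted to $\mathcal C$. By (7) it is a table applied to $h$, hence a chain of $j+1\le L$ edges. There are boundedly many classes, so the first sum is a network of depth $L$. (When $L=1$, the tables for the $k+1$ translates all have knots in $\mathbb Z/n$ and add up to one edge.)

It remains to bound the second sum. Let $J\in\mathcal T_L$. By (5), each ancestor $I$ of $J$ in $\mathcal T_1,\dots,\mathcal T_{L-1}$ has $m(I)\ge t(J)$. Hence $|J|\le n^{-1}t(J)^{-(L-1)}$. Summing (4)–(6) over the levels inside $J$ gives

$$\|r_J\|_{L_p}\le C|J|^\delta\mu(J)^{1/q}\le Cn^{-\delta-1/q}\,t(J)^{1/p}\,t(J)^{s-L\delta},$$

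where we used $s=\delta+\beta$. Since $1\le t(J)\le n$, the last factor is at most $n^{(s-L\delta)_+}$.

Within a color class, the $r_J$ have disjoint supports. Using $\sum_Jt(J)\le Cn$, we conclude that

$$\Big\|\sum_Jr_J\Big\|_{L_p}\le Cn^{-\delta-1/q+1/p+(s-L\delta)_+}=Cn^{-\min\{s,L\delta\}}.\qquad∎$$

### A.4 Proof of Theorem 3.3

**Products in one layer.** For $\phi:\mathbb R\to\mathbb R$, define the mixed difference

$$D\phi(y;u_1,\dots,u_m)=\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}\,\phi\Big(y+\sum_{i\in S}u_i\Big).$$

If $\phi$ is an edge and the $2^m$ arguments are nodes, this is one KAN layer. It vanishes whenever some $u_i=0$, whatever the value of $y$. For $\phi(t)=t^m/m!$ it equals $u_1\cdots u_m$.

For an integer $T\ge1$, quasi-interpolation gives a spline $\pi$ with knots in $\mathbb Z/T$ such that, on $[-m,m]$, the difference $\pi-t^m/m!$ is $O(T^{-k-1})$ and its derivative is $O(T^{-k})$. After dropping unused B-splines, $\pi$ vanishes outside $(-B,B)$, where $B=m+k+1$. For $|u_i|\le1$ it follows that

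$$|D\pi(0;u)-u_1\cdots u_m|\le C\min\{T^{-k-1},\,T^{-k}|u_1|\}.\tag{8}$$

**Lemma A.5.** *Fix $\sigma>0$ and an integer $P\ge1$. Let $2^\ell\le n^P$ and $N_\nu(x)=\prod_iN(2^\ell x_i-\nu_i)$. Let $\Lambda$ be a set of at most $Cn^{1-\sigma}$ integer vectors with $0\le\nu_i<(k+1)2^\ell$. For any coefficients $\gamma_\nu$ there is a network $g$ of depth $P+2$ such that, on $[0,k+1]^d$,*

$$\Big|g-\sum_{\nu\in\Lambda}\gamma_\nu N_\nu\Big|\le Cn^{-k}\sum_{\nu\in\Lambda}|\gamma_\nu|\mathbf 1_{\operatorname{supp}N_\nu}.$$

*Proof.* Write $\nu_i=\sum_{j=1}^P\nu_{ij}n^{P-j}$, with digits $0\le\nu_{i1}<(k+1)n$ and $0\le\nu_{ij}<n$ for $j\ge2$. After splitting $\Lambda$ into boundedly many parts, we may assume that each digit $\nu_{ij}$ has a fixed residue modulo $4k+1$. Call a digit *allowed* at position $(i,j)$ if it has that residue and lies in the stated range. Let $\mathcal U\supset\Lambda$ be the set of all vectors with allowed digits.

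*Hashing.* Let $H(\nu)=\sum_{i,j}H_{ij}(\nu_{ij})$, where the values $H_{ij}(e)$ are independent and uniform in $\{0,\dots,n-1\}$. Two distinct vectors collide with probability at most $1/n$. For some choice, therefore, at most $|\Lambda|^2/n\le Cn^{-\sigma}|\Lambda|$ elements of $\Lambda$ collide with another element of $\Lambda$.

Split off the non-colliding elements and repeat on the rest. For large $n$, nothing remains after boundedly many rounds. We may thus assume that $H$ is injective on $\Lambda$. We also fix the integer key

$$K(\nu)=\sum_{i,j}\nu_{ij}\,((k+1)n)^{(i-1)P+j},$$

which is injective on $\mathcal U$.

*Layers $1$ to $P$.* At each position, the zones $Z_e=[e-k,e+2k+1]$ of the allowed digits $e$ are disjoint. A table on $Z_e$ depends only on the coefficients with indices in $[e-2k,e+2k]$, and these index sets are disjoint too. By (3), we can prescribe an arbitrary affine function on each zone.

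Put $y_{i1}=2^\ell n^{1-P}x_i$. Let $y_{i,j+1}$ be a table of $y_{ij}$ that equals $n(y_{ij}-e)$ on each $Z_e$. The function $\chi(t)=\sum_{|r|\le k}N(t-r)$ equals $1$ on $[0,k+1]$ and is supported in $[-k,2k+1]$. Summing over allowed digits, define

$$u_{ij}=\sum_e\chi(y_{ij}-e)\quad(j<P),\qquad u_{iP}=\sum_eN(y_{iP}-e).$$

These values lie in $[0,1]$.

Suppose that all $u_{ij}\ne0$. Then there is $\nu\in\mathcal U$ with $y_{ij}\in Z_{\nu_{ij}}$ for all $i,j$. The recursion gives $y_{iP}-\nu_{iP}=2^\ell x_i-\nu_i$, so $N_\nu(x)\ne0$.

Conversely, suppose that $N_\nu(x)\ne0$ for some $\nu\in\mathcal U$. Put $w_{iP}=2^\ell x_i-\nu_i$ and $w_{ij}=(\nu_{i,j+1}+w_{i,j+1})/n$ for $j<P$. All these numbers lie in $[0,k+1]$, and induction on $j$ gives $y_{ij}=\nu_{ij}+w_{ij}$. Hence $\nu$ is unique and $\prod_{i,j}u_{ij}=N_\nu(x)$. In this case we say that $x$ *selects* $\nu$.

Layer $P$ holds the $u_{ij}$ and two further nodes $\hat H,\hat K$. These are sums of tables of the $y_{ij}$, constant on each zone, chosen so that $\hat H=H(\nu)$ and $\hat K=K(\nu)$ when $x$ selects $\nu$.

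*The last two layers.* Let $\Gamma=\max|\gamma_\nu|$, which we may assume is positive. An edge of grid size $O(n)$ can take prescribed values at $0,1,\dots,dPn$. Choose two such functions $v,K'$ of $\hat H$, on the same grid, with values $\gamma_\nu/\Gamma$ and $K(\nu)$ at $H(\nu)$ for $\nu\in\Lambda$. Let both vanish at the remaining integers in this range. Take $m=dP+1$ and $T=n$ in (8), and set

$$g=\Gamma\,D\pi\big(2B(\hat K-K');\,v,(u_{ij})_{i,j}\big).$$

The arguments of $\pi$ are nodes of layer $P+1$, so $g$ has depth $P+2$. There are three cases.

- If $x$ selects nothing, then some $u_{ij}=0$. Both $g$ and the target vanish.
- If $x$ selects $\nu\notin\Lambda$, the target vanishes. Either $v=0$, or $K'$ is the key of a different vector and all arguments of $\pi$ lie outside $(-B,B)$. In both cases $g=0$.
- If $x$ selects $\nu\in\Lambda$, then $\hat K=K'$, and (8) gives $|g-\gamma_\nu N_\nu|\le Cn^{-k}|\gamma_\nu|$. ∎

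We now prove the theorem. Put $R=L-2$ in case (a) and $R=L-1$ in case (b). Then $R\ge1$ and $\alpha\le R\delta$. Choose $\xi_0$ with $\alpha/s<\xi_0<1/d$, and set

$$\theta=\frac{d\xi_0}{R-\xi_0},\qquad\theta'=\frac1{R-1/d},\qquad\text{so that }0<\theta<\theta'.$$

In case (b) we can also arrange that

$$(d+1/d)\,\theta<1.\tag{9}$$

If $R\ge d+1$, this follows from $R-1/d\ge d+1/d$. If instead $(d+1)\delta\le\beta$, take $\xi_0$ close to $\alpha/s$. The limit of $\theta$ as $\xi_0\downarrow\alpha/s$ is

$$\frac{d\alpha}{Rs-\alpha}\le\frac{d\delta}{s-\delta}=\frac\delta\beta\le\frac1{d+1},$$

which gives (9) because $d\ge2$.

**Step 1: a sparse approximant.** Write $\xi=\ell/\ell_0$. Discard all levels with $\xi>R$. By (4)–(6), this costs $O(n^{-R\delta})$.

At each remaining level, keep the $\lceil n^{\theta(R-\xi)}\rceil$ largest coefficients, or all of them if there are fewer. The level has $n^{d\xi}$ cubes, and $\theta(R-\xi_0)=d\xi_0$. So nothing is discarded when $\xi\le\xi_0$, and at most $2n^{d\xi_0}$ terms are kept at any level.

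Removing the $m$ largest entries of a sequence $b$ leaves $\ell_p$ norm at most $m^{-\beta}\|b\|_{\ell_q}$. The error at a level with $\xi_0<\xi\le R$ is therefore $O(n^{-e(\xi)})$, where

$$e(\xi)=\delta\xi+\beta\theta(R-\xi).$$

This function is affine, with $e(\xi_0)=s\xi_0>\alpha$ and $e(R)=R\delta\ge\alpha$. Hence $e(\xi)\ge\alpha+c(R-\xi)$ on $[\xi_0,R]$. The errors sum to at most

$$Cn^{-\alpha}\sum_{\ell\le R\ell_0}2^{-c(R\ell_0-\ell)}\le Cn^{-\alpha}.$$

In case (a), call all retained levels *coarse*. In case (b), call a level coarse if $\xi<R-1$, and *fine* otherwise. Fix a small $\eta>0$. Split the coarse levels and the fine levels into boundedly many blocks of consecutive levels, each of diameter at most $\eta\ell_0$.

It suffices to approximate the kept terms of each block to accuracy $O(n^{-\alpha})$ by a network of depth $L$. For a block, let $\ell_1$ be its largest level, and let $\mathcal M=\sum|c_Q|\mathbf 1_{Q^+}$, summed over its kept cubes. By (4)–(6),

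$$\|\mathcal M\|_{L_p}\le C\ \text{ for a coarse block},\qquad\|\mathcal M\|_{L_p}\le Cn^{-(R-1)\delta}\ \text{ for a fine block}.\tag{10}$$

**Step 2: coarse blocks.** If a coarse block exists, then $P=L-2\ge1$ and $2^{\ell_1}\le n^P$. Refine all its terms to level $\ell_1$. This produces at most $Cn^{d\xi_0+d\eta}\log n$ B-splines. For small $\eta$, that number is $O(n^{1-\sigma})$ with $\sigma>0$.

Refinement coefficients lie in $[0,1]$, and supports at one level have bounded overlap. So Lemma A.5 gives a network of depth $L$ with pointwise error at most $Cn^{-k}\mathcal M$. This suffices by (10), since $\alpha<s/d\le(k+1)/2\le k$. Case (a) is now proved.

**Step 3: resolving a fine block.** The fine blocks are sparse enough to be addressed directly, which saves the layer that checks the key. Give a kept cube $Q=Q_1\times\dots\times Q_d$ of level $\ell$ the weight

$$t(Q)=n\,2^{-\theta'(R\ell_0-\ell)}.$$

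The block has $O(n^\theta)$ kept cubes. Since $\theta<\theta'$ and $\theta'(R-1)\le1$,

$$\sum_Qt(Q)\le Cn,\qquad n^{-1}t(Q)^{-(R-1)}\le2^{-\ell}.\tag{11}$$

For each coordinate $i$, build a tree of height $R$ with $m(I)=\min\{2^{\ell_1}|I|,\tilde m(I)\}$. At the root, $\tilde m=n$. Elsewhere, $\tilde m(I)$ is the least power of two that is at least $\max\{1,\sum_{Q:Q_i\subset I}t(Q)\}$. The first inequality in (11) gives $|\mathcal T_R|\le Cn$.

We claim that for each kept $Q$ there are $j<R$ and $I\in\mathcal T_j$ with

$$Q_i\subset I,\qquad2^{-\ell_1}\le|I|/m(I)\le|Q_i|.$$

The lower bound on $|I|/m(I)$ always holds. Start at the root. Whenever $|I|/m(I)>|Q_i|$, we have $m(I)=\tilde m(I)$, and $Q_i$ lies in a child of $I$, to which we pass. If this happened $R$ times, we would get $|Q_i|<n^{-1}t(Q)^{-(R-1)}$, contrary to (11). This proves the claim.

By refinement, $N_{Q_i}$ is therefore a combination of at most $(k+1)n^\eta$ B-splines adapted to a color class of the $i$th tree. Multiply these expansions over $i$. Sort the resulting terms according to the color class and the residue of $y_J$ modulo $2k+1$ in each coordinate. The block becomes a sum of boundedly many functions

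$$\sum_{J\in\mathcal I_1\times\dots\times\mathcal I_d}\gamma_J\prod_iN_{J_i}(x_i),\tag{12}$$

where missing coefficients are zero. Each $\mathcal I_i$ consists of at most $V=\lceil Cn^{\theta+\eta}\rceil$ intervals adapted to one color class, whose integers $y_{J_i}$ differ by at least $2k+1$. As in Step 2,

$$\sum_J|\gamma_J|\mathbf 1_{J_1^+\times\dots\times J_d^+}\le C\mathcal M.\tag{13}$$

**Step 4: evaluating (12).** Let $h_i$ be the map of Lemma A.4 for the color class in coordinate $i$. It uses at most $R-1$ layers. By (7), $u_i=\sum_{J_i\in\mathcal I_i}N_{J_i}(x_i)$ is a table of $h_i$, with values in $[0,1]$.

Number the elements of $\mathcal I_i$ by distinct integers in $[0,V)$. The index sets $[y_{J_i}-k,y_{J_i}+k]$ are disjoint. So another table $r_i$ of $h_i$ equals the number of $J_i$ whenever $x_i\in J_i^+$.

Take $m=d$ and $T=\lceil n^{\theta/d}\rceil$ in (8). The address

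$$Y=2B\sum_iV^{i-1}r_i$$

is constant on each box $J_1^+\times\dots\times J_d^+$. Its values $Y_J$ on these boxes are distinct multiples of $2B$. Put

$$\phi(t)=\sum_J\gamma_J\,\pi(t-Y_J),\qquad g=D\phi(Y;u_1,\dots,u_d).$$

The spline $\phi$ has uniform spacing $1/T$ and grid size $O(V^dT)=O(n^{(d+1/d)\theta+d\eta})$. By (9), this is $O(n)$ for small $\eta$. Each argument of $\phi$ is a sum over $i$ of tables of $h_i$, hence a node of layer $R$. Thus $g$ is a network of depth $R+1=L$.

Outside the boxes, some $u_i=0$, so both $g$ and (12) vanish. On the box indexed by $J$ we have $g=\gamma_JD\pi(0;u)$, while (12) equals $\gamma_Ju_1\cdots u_d$. By (8), (13) and (10), the $L_p$ error is at most

$$CT^{-k-1}\|\mathcal M\|_{L_p}\le Cn^{-(k+1)\theta/d-(R-1)\delta}.$$

Finally, $(k+1)\theta/d\ge s\xi_0/R>\alpha/R$ and $(R-1)\delta\ge(R-1)\alpha/R$. The error is $O(n^{-\alpha})$, which proves case (b). ∎
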